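\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf The Variance of OPORP: One Factorization + One Inner Product}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent OPORP~\citep{li2023oporp} compresses two vectors $u,v\in\mathbb{R}^D$ into $k$ bins and estimates their cosine $\rho$ by the cosine $\hat\rho$ of the sketches. The main theorem about it gives the variance of $\hat\rho$, to leading order, as
\[
(s-1)A+p\left[(1-\rho^2)^2-2A\right].
\]
Here $s$ is the fourth moment of the random multipliers, $p$ is the probability that two coordinates share a bin, and $A\ge0$ depends on the data. We give a short proof, for every $s$ and both binning schemes.
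\begin{itemize}
\item The first-order error of $\hat\rho$ \textbf{factors}. It is the un-normalized estimate of the inner product of two orthogonal vectors, each of squared length $1-\rho^2$. The formula above is therefore a special case of the elementary formula for inner products.
\item We also bound the \textbf{remainder}, which the original proof discards. This yields the stated $O(1/k^2)$ error and almost sure convergence, under explicit conditions on the data and the multipliers.
\item Conditions are unavoidable. Read literally for arbitrary data, the original statement fails for vectors with two nonzero coordinates.
\end{itemize}
\end{abstract}

\tableofcontents

\section{Introduction}

The cosine of two nonzero vectors $u,v\in\mathbb{R}^D$ is
\[
\rho=\frac{\ip{u}{v}}{\|u\|\,\|v\|}.
\]
To save space, one often keeps only short linear sketches $x,y\in\mathbb{R}^k$ of $u,v$ and uses their cosine $\hat\rho$ in place of $\rho$. \citet{li2023oporp} analyzed this estimator for the sketch they call OPORP (``one permutation + one random projection''). Their main result, Theorem~4 of that paper, is a formula for its variance. This note derives the formula by substituting two suitable vectors into the variance formula for inner products.

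\subsection{Count-Sketch and Its Moments}

Count-sketch~\citep{charikar2004finding} gives each coordinate a random sign and a random bin, and sums within the bins. The variance of the resulting inner product estimator is well known~\citep{weinberger2009feature,li2011hashing}, and \citet{li2023oporp} extended it to bins of equal length. We reprove it in a few lines by the usual orthogonality argument.

Higher moments of such sketches are commonly bounded by grouping monomials according to a multigraph~\citep{braverman2010rademacher,kane2014sparser,freksen2018fully}. We borrow this device for the remainder, where graphs with three or four edges suffice.

\subsection{Earlier Derivations for the Cosine}

For Gaussian projections, the asymptotic variance $(1-\rho^2)^2/k$ is that of the sample correlation coefficient. The Taylor expansion of a bounded statistic that we use is also classical~\citep[Chapter~27]{cramer1946mathematical}. For unit vectors $u,v$, its linear term is
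\begin{equation}\label{eqn:L}
L=\sum_{j=1}^k\Big(x_jy_j-\frac{\rho}{2}\big(x_j^2+y_j^2\big)\Big).
\end{equation}
\citet{li2023oporp} square this sum, evaluate the mixed fourth moments within a bin and across bins, and collect the results over several pages.

The shortest earlier derivation that we know is in Appendix~A.1 of the preprint \citet{sketched2027}. It treats ordinary count-sketch, that is, $s=1$ and $p=1/k$. After finding the variance for inner products, it handles the first-order error of the cosine as a single quadratic form in the signs, and sums the squared off-diagonal entries of the symmetrized coefficient matrix. The idea of keeping $L$ in one piece thus already appears there.

\subsection{Factoring versus Expanding}

Choose $\theta$ with $\sin2\theta=\rho$, and put $\alpha=\cos\theta$, $\beta=\sin\theta$. Since $\alpha^2+\beta^2=1$ and $2\alpha\beta=\rho$, all real $a,b$ satisfy
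\begin{equation}\label{eqn:factor}
ab-\frac{\rho}{2}\big(a^2+b^2\big)=(\alpha a-\beta b)(\alpha b-\beta a).
\end{equation}
This identity is not new. It is the product form of the influence function of the correlation coefficient; see \citet{devlin1975robust}. Our observation is that it can be applied both before and after sketching. Applied to the bins, it turns $L$ into a sketched inner product. Applied to the coordinates, it identifies $A$. No mixed moments or matrix norms then remain to be computed.

The statement we prove is Theorem~\ref{thm:rho}. Part~(i) has exactly the assumptions of \citet{li2023oporp} and contains what their proof computes, namely the variance of $L$. Parts~(ii) and~(iii) pass from $L$ to $\hat\rho$ itself, a step they take without an estimate. Part~(iii) has their conclusion, but under hypotheses that they do not state. We cannot prove it without hypotheses, because it is then false (Section~\ref{sec:examples}).

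\section{The OPORP Sketch}

\subsection{The Procedure}

Let $D\ge2$. Each coordinate $i$ receives a bin $h(i)\in\{1,\dots,k\}$, in one of two ways.
\begin{enumerate}
\item \emph{Fixed-length binning.} Here $k$ divides $D$. The coordinates are permuted uniformly at random and cut into $k$ blocks of length $D/k$.
\item \emph{Variable-length binning.} The $h(i)$ are independent and uniform, so the bin lengths are multinomial.
\end{enumerate}
Given multipliers $r_1,\dots,r_D$, the sketch is the linear map $S$ with $(Sf)_j=\sum_{i:\,h(i)=j}r_if_i$. We write
\[
x=Su,\qquad y=Sv,\qquad \hat\rho=\frac{\ip{x}{y}}{\|x\|\,\|y\|},
\]
and set $\hat\rho=0$ if $x$ or $y$ vanishes. The symbols $\hat\rho_1$ and $\hat\rho_2$ refer to the two schemes.

\subsection{The Multipliers}

The $r_i$ are i.i.d.\ and independent of $h$, with
\[
E(r_i)=0,\qquad E(r_i^2)=1,\qquad E(r_i^3)=0,\qquad E(r_i^4)=s.
\]
The case $s=1$ is that of random signs, which \citet{li2023oporp} recommend. Their other examples (Gaussian, uniform and very sparse multipliers) also have moments of every order.

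\section{Theoretical Analysis}

The binning scheme enters through the number
\[
p=\frac1k\,\frac{D-k}{D-1}\quad\text{(fixed-length)},\qquad\qquad p=\frac1k\quad\text{(variable-length)}.
\]

\begin{lemma}\label{lem:p}
Two distinct coordinates share a bin with probability $p$. If a graph on $\nu\le4$ coordinates has $c$ components, then the probability that each component lies within one bin is at most $(3p)^{\nu-c}$.
\end{lemma}

\noindent\textbf{Proof of Lemma~\ref{lem:p}:} Place the coordinates one at a time. Exactly $\nu-c$ of them are not the first of their component, and each of these must enter a specified, already occupied bin. With variable-length bins this has conditional probability $1/k$. With fixed-length bins and $m$ coordinates already placed, the conditional probability is at most $(D/k-1)/(D-m)$. For $m=1$ it equals this value, which is $p$. In general $1\le m\le3$ and $D\ge m+1$, so $(D-1)/(D-m)\le m\le3$. \hfill$\qed$

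\subsection{The Un-normalized Estimator}

The following known formula is the only variance that we compute.

\begin{theorem}\label{thm:a}
For all $f,g\in\mathbb{R}^D$, we have $E\ip{Sf}{Sg}=\ip{f}{g}$ and
\[
\Var\ip{Sf}{Sg}=(s-1)\sum_{i=1}^Df_i^2g_i^2+p\Big[\|f\|^2\|g\|^2+\ip{f}{g}^2-2\sum_{i=1}^Df_i^2g_i^2\Big].
\]
\end{theorem}

\noindent\textbf{Proof of Theorem~\ref{thm:a}:} Given in Appendix~\ref{proof:a}. \hfill$\qed$

\subsection{The Normalized Estimator}

Replacing $u,v$ by $u/\|u\|$, $v/\|v\|$ changes neither $\rho$ nor $\hat\rho$. From now on $u,v$ denote these unit vectors. Define
\[
A=\sum_{i=1}^D\Big(u_iv_i-\frac\rho2\big(u_i^2+v_i^2\big)\Big)^2,\qquad
V=(s-1)A+p\left[(1-\rho^2)^2-2A\right].
\]
The error terms involve
\[
B=\sum_{i=1}^Dt_i^6,\qquad\text{where } t_i=\sqrt{(u_i^2+v_i^2)/2}.
\]
Since $\sum_it_i^2=1$, we have $B\le1$. Data spread evenly over $N$ coordinates have $B=1/N^2$. Throughout, $C$ denotes an absolute constant, which may change from line to line.

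\begin{theorem}\label{thm:rho}
The following hold for both binning schemes.
\begin{enumerate}
\item[(i)] For all $u,v,k,s$, we have $\hat\rho-\rho=L+R$, with $L$ as in \eqref{eqn:L} and
\[
E(L)=0,\qquad \Var(L)=V,\qquad E|R|\le C\big(p+(s-1)\sqrt B\big).
\]
\item[(ii)] Let $\eta=p(p+B)$ if $s=1$, and $\eta=E(r_1^8)(p^2+B)$ if $s>1$. For all $u,v,k,s$,
\[
|\Var(\hat\rho)-V|\le C\eta,\qquad E(\hat\rho-\rho)^4\le C\eta.
\]
\item[(iii)] Let $k\to\infty$, where $D,u,v$ and the law of $r_1$ may depend on $k$. Assume that either
\begin{enumerate}
\item[(a)] $s=1$ and $B=O(1/k)$; or
\item[(b)] $E(r_1^8)=O(1)$, $B=O(1/k^2)$, and $k<D$ in the fixed-length scheme.
\end{enumerate}
Then $\hat\rho-\rho\to0$ almost surely, however the sketches for different $k$ are coupled, and
\begin{align*}
\Var(\hat\rho_1)&=(s-1)A+\left\{\frac1k\left[(1-\rho^2)^2-2A\right]+O\Big(\frac1{k^2}\Big)\right\}\frac{D-k}{D-1},\\
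\Var(\hat\rho_2)&=(s-1)A+\frac1k\left[(1-\rho^2)^2-2A\right]+O\Big(\frac1{k^2}\Big).
\end{align*}
\end{enumerate}
\end{theorem}

\noindent\textbf{Proof of Theorem~\ref{thm:rho}:} Given in Appendix~\ref{proof:rho}. \hfill$\qed$

\vspace{0.1in}

The original proof asserts that $R=O_P(1/k)$. Part~(i) confirms this for all data when $s=1$, and for any fixed $s$ when $B=O(1/k^2)$, using only four moments.

Suppose instead that the data are fixed and $s=1$. In the fixed-length scheme $B\le D/k$, so (ii) gives the formula for $\Var(\hat\rho_1)$ with a constant depending on $D$, and $\hat\rho_1=\rho$ at $k=D$. In the variable-length scheme, couple the sketches by $h(i)=\lceil kU_i\rceil$ with independent uniform $U_i\in(0,1)$. Almost surely $S$ is an isometry for all large $k$, and then $\hat\rho_2=\rho$. The other claims for fixed data fail, as the first two examples below show.

\section{Examples}\label{sec:examples}

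None of the conditions in Theorem~\ref{thm:rho}(iii) can simply be deleted. All four examples have $\rho=0$.

\subsection{Concentrated Data}

The vectors here may be padded with zeros to any length $D$.

\vspace{0.1in}
\noindent\textbf{Random signs.} Let $s=1$, $u=(2,1)/\sqrt5$ and $v=(1,-2)/\sqrt5$. Then $A=8/25$ and $V=9p/25$. If the two coordinates share a bin then $\hat\rho=-r_1r_2$, and otherwise $\hat\rho=0$. Hence $\Var(\hat\rho)=p$. With variable-length bins the error is $16/(25k)$, which is not $O(1/k^2)$.

\vspace{0.1in}
\noindent\textbf{Gaussian multipliers.} Let $r_i\sim N(0,1)$, $u=(1,1)/\sqrt2$ and $v=(1,-1)/\sqrt2$. Then $s=3$, $A=1/2$ and $V=1$. If the two coordinates share a bin, $\hat\rho$ is a random sign. Otherwise $\hat\rho=(r_1^2-r_2^2)/(r_1^2+r_2^2)$ is the cosine of a uniform angle. Hence $\Var(\hat\rho)=(1+p)/2$. As $p\to0$, the variance does not approach $V$, and $\hat\rho$ does not approach $\rho$ even in probability.

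\subsection{Evenly Spread Data}

Let $D$ be even, $u_i=1/\sqrt D$ and $v_i=(-1)^i/\sqrt D$. Then $A=1/D$ and $B=1/D^2$.

\vspace{0.1in}
\noindent\textbf{The endpoint $k=D$.} With Gaussian multipliers, $(1+\hat\rho_1)/2$ has the $\mathrm{Beta}(D/4,D/4)$ law, so $\Var(\hat\rho_1)=2/(D+2)$. The formula in (iii) would give exactly $2/D$.

\vspace{0.1in}
\noindent\textbf{Heavy tails.} Let $D=2k$ and $\epsilon=D^{-3}$. Take $r_i$ symmetric, with $r_i^2=1+\sqrt{(1-\epsilon)/\epsilon}$ with probability $\epsilon$ and $r_i^2=1-\sqrt{\epsilon/(1-\epsilon)}$ otherwise. Then $s=2$. Outside an event of probability at most $D^{-2}$, all $|r_i|$ are equal, and $\hat\rho$ coincides with the estimator built from their signs. Case~(a), applied to that estimator, gives $\Var(\hat\rho)=V-1/(2k)+O(1/k^2)$.

\section{Conclusion}

To first order, the error of the OPORP cosine is the sketched inner product of two orthogonal vectors. The term $(1-\rho^2)^2$ is the product of their squared lengths, and $A$ is the squared length of their entrywise product. The factorization uses only the linearity of $S$. For any other linear sketch, it likewise converts a variance formula for inner products into one for the first-order error of the cosine.

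\appendix

\section{Proof of Theorem~\ref{thm:a}}\label{proof:a}

Put $\xi_{ii}=r_i^2-1$, and $\xi_{il}=r_ir_l\mathbf 1\{h(i)=h(l)\}$ for $i\ne l$. Then
\begin{equation}\label{eqn:xi}
\ip{Sf}{Sg}-\ip{f}{g}=\sum_{i,l}f_ig_l\,\xi_{il}=\sum_if_ig_i\,\xi_{ii}+\sum_{i<l}(f_ig_l+f_lg_i)\,\xi_{il}.
\end{equation}
The variables $\xi_{il}$ with $i\le l$ have mean zero. They are uncorrelated: two diagonal ones are independent, and in the product of any other two, some multiplier occurs to the first power only. Their variances are $s-1$ for $i=l$ and $p$ for $i<l$. The theorem follows, because
\[
\sum_{i<l}(f_ig_l+f_lg_i)^2=\sum_{i\ne l}\big(f_i^2g_l^2+f_ig_if_lg_l\big)=\|f\|^2\|g\|^2+\ip{f}{g}^2-2\sum_if_i^2g_i^2.
\]
\hfill$\qed$

\section{Proof of Theorem~\ref{thm:rho}}\label{proof:rho}

\subsection{The Variance Formula: Part (i)}

Let $f=\alpha u-\beta v$ and $g=\alpha v-\beta u$, so that
\[
\|f\|^2=\|g\|^2=1-2\alpha\beta\rho=1-\rho^2.
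\]
Applying \eqref{eqn:factor} to each pair $(u_i,v_i)$ gives $\ip{f}{g}=\rho-\rho=0$ and $\sum_if_i^2g_i^2=A$. Applying it to each pair $(x_j,y_j)$ gives $L=\ip{Sf}{Sg}$, since $S$ is linear. Theorem~\ref{thm:a} now reads
\[
E(L)=0,\qquad \Var(L)=(s-1)A+p\left[(1-\rho^2)^2-2A\right].
\]

To bound $R=\hat\rho-\rho-L$, put
\[
X=\|x\|^2-1,\qquad Y=\|y\|^2-1,\qquad W=\ip{x}{y}-\rho,\qquad \delta=\sqrt{X^2+Y^2+W^2}.
\]
On the ball $\delta\le1/2$, the function $\hat\rho=(\rho+W)/\sqrt{(1+X)(1+Y)}$ is smooth, with derivatives up to order three bounded uniformly in $|\rho|\le1$. Its linear Taylor term at the origin is $W-\rho(X+Y)/2=L$. Call its quadratic term $Q$. Then
\begin{equation}\label{eqn:taylor}
|\hat\rho-\rho|\le C\delta,\qquad |R|\le C\delta^2,\qquad |R-Q|\le C\delta^3.
\end{equation}
These bounds also hold when $\delta>1/2$, since $|\hat\rho-\rho|\le2$, $|L|\le C\delta$ and $|Q|\le C\delta^2$. In particular they cover $x=0$ and $y=0$. Finally, Theorem~\ref{thm:a} and the Cauchy--Schwarz inequality give
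\[
E(\delta^2)\le6p+4(s-1)\sum_it_i^4\le6p+4(s-1)\sqrt B.
\]
This proves (i).

\subsection{The Error Term: Parts (ii) and (iii)}

We may assume $E(r_1^8)<\infty$. By (i) and \eqref{eqn:taylor},
\[
\Var(\hat\rho)-V=2E(LR)+\Var(R)=2E(LQ)+O\big(E(\delta^4)\big),\qquad E(\hat\rho-\rho)^4\le CE(\delta^4).
\]
Here $LQ$ and $\delta^4$ are homogeneous polynomials in $X,Y,W$, of degrees three and four, with bounded coefficients. So (ii) follows once we show that
\begin{equation}\label{eqn:moments}
|E(Z_1\cdots Z_n)|\le C\eta\qquad\text{for } n\in\{3,4\}\text{ and } Z_1,\dots,Z_n\in\{X,Y,W\}.
\end{equation}

By \eqref{eqn:xi}, each factor has the form $\sum_{i,l}z_{il}\xi_{il}$ with $|z_{il}|\le2t_it_l$. Multiply out, and view a monomial $\xi_{i_1l_1}\cdots\xi_{i_nl_n}$ as a multigraph with $n$ edges on the indices that occur, a loop counting twice in the degree. Group the monomials by their \emph{shape}, the pattern of equalities among the $2n$ indices. There are at most $C$ shapes. Fix one, with $\nu$ vertices and $c$ components.

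A vertex of degree one gives an independent factor $r_i$, and a component consisting of one loop gives an independent factor $r_i^2-1$. In both cases the mean is zero. We may therefore assume that every degree is at least two and every component has at least two edges. Then $\nu\le n$ and $n-c\ge\lceil n/2\rceil=2$.

By H\"older's inequality for the multipliers and Lemma~\ref{lem:p} for the bins, the mean of each monomial is at most $CE(r_1^8)\,p^{\nu-c}$ in absolute value. Summing over the index of a vertex of degree $d$ contributes at most
\[
\sum_it_i^d\le\big(\sqrt B\big)^{\min(d/2-1,\,2)}.
\]
For $2\le d\le6$ this is Jensen's inequality with weights $t_i^2$, and for $d>6$ it follows from $t_i\le1$. The numbers $d/2-1$ add up to $n-\nu$. Hence the whole shape contributes at most
\begin{equation}\label{eqn:shape}
CE(r_1^8)\;p^{\nu-c}\,\big(\sqrt B\big)^{\min(n-\nu,\,2)},
\end{equation}
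where $0^0=1$. The two exponents are nonnegative, and their sum is at least $\min(n-c,2)=2$. As $p,B\le1$, the bound is at most $CE(r_1^8)\max(p^2,B)$. This proves \eqref{eqn:moments} for $s>1$.

If $s=1$, then $E(r_1^8)=1$ and $\xi_{ii}=0$, so only shapes without loops matter. Those with $\nu-c\ge2$ contribute at most $Cp^2$. The rest consist of $n$ parallel edges between two vertices. For $n=3$ their mean is zero, since $E(r_i^3)=0$. For $n=4$, \eqref{eqn:shape} gives $CpB$. This proves \eqref{eqn:moments} for $s=1$, and with it (ii).

Under either hypothesis of (iii), $\eta=O(p/k)$. In case~(a) this follows from $p\le1/k$. In case~(b) we also use $p\ge1/(2k)$, which holds for fixed-length bins because a proper divisor of $D$ is at most $D/2$. Thus $\Var(\hat\rho)=V+O(p/k)$, and inserting the two values of $p$ gives the two formulas. Moreover $E(\hat\rho-\rho)^4=O(1/k^2)$ is summable over $k$. Hence $\sum_k(\hat\rho-\rho)^4$ is almost surely finite, and $\hat\rho-\rho\to0$ almost surely. \hfill$\qed$

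\end{document}
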